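\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\gradf}{\nabla\mathbf{f}}

\begin{document}
\title{A Short Proof of Geometric Convergence for Distributed Optimization with Barzilai-Borwein Step Sizes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A network of agents seeks the minimizer of an average of smooth, strongly convex functions, each known to one agent. For this problem, Gao, Liu, Dai, Huang and Yang proposed DGM-BB-C, a gradient tracking method with local Barzilai-Borwein (BB) step sizes and a fixed number of consensus rounds per iteration. They derived its geometric convergence from three coupled error recursions. We prove their theorem, with the same hypotheses and the same rate, from a single scalar contraction. One identity writes the next error as the average of the agents' own gradient steps plus two small terms, so the average iterate and the disagreement among the iterates need no recursions of their own. The argument also gives a rate in closed form, and it relaxes the required consensus accuracy from order $\kappa^{-3}$ to order $\kappa^{-2}$, where $\kappa$ is the condition number.
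\end{abstract}

\section{Introduction}
\IEEEPARstart{D}{istributed} optimization asks $n$ agents to minimize $f(x)=\frac1n\sum_{i=1}^n f_i(x)$ when agent $i$ knows only $f_i$ and communicates only with its neighbors. Problems of this kind occur in learning, sensing and control. In gradient tracking methods \cite{Xu15,DIGing,QuLi}, each agent keeps a running estimate of the average gradient, which allows geometric convergence to the exact solution. Gao, Liu, Dai, Huang and Yang \cite{Gao} combined tracking with the step sizes of Barzilai and Borwein \cite{BB} and with repeated consensus rounds. Their main theorem states that the resulting method, DGM-BB-C, converges geometrically although its step sizes are large, vary in time and differ among agents.

Two techniques are commonly used for such results. The first, as in Qu and Li \cite{QuLi}, bounds the disagreement of the iterates, the tracking error and the error of the average iterate in terms of one another, and then studies a $3\times3$ matrix. This is the route of \cite{Gao} and of the later works \cite{Hu,Berahas}. The second uses the small gain theorem. Nedi\'c, Olshevsky, Shi and Uribe \cite{ATC} applied it to uncoordinated constant step sizes, and Jakoveti\'c, Kreji\'c and Krklec Jerinki\'c \cite{DSG} to safeguarded spectral ones. These two proofs also treat the average iterate and the disagreement separately, and they need the step sizes to be close together. For a common step size there are contraction analyses of related methods \cite{VanScoy,XuUnified,Larsson}, and exact worst-case rates for gradient tracking were recently obtained in \cite{Tian}. Those results do not cover local BB step sizes.

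Our purpose is to give a simpler proof of \cite[Theorem 1]{Gao}. We apply the contraction property of a gradient step to each $f_i$, at that agent's own iterate and with the mean step size, and we average afterwards. This bounds the distance of all the iterates to the optimum at once, and no gradient is ever evaluated at the average iterate. The larger of that distance and a scaled tracking error then shrinks by a fixed factor at every iteration after the first. The $3\times3$ matrix of \cite{Gao} is needed only to express our rate in the terms of the original statement.

Several ingredients are borrowed. Contraction of the local gradient maps is central to \cite{VanScoy,XuUnified,Larsson}. Our bounds on the tracking variable are those behind \cite[Lemma 5(i),(ii)]{ATC}. Subtracting the smallest step size in front of a zero-mean term is done in \cite[Section 4]{DSG}, and weighted maximum norms are classical \cite{BT}. What we add is the use of identity \eqref{key} below to close the estimate with two quantities, and the comparison which shows that nothing in the original theorem is lost.

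Section II recalls the problem and the method. Section III states the contraction and deduces the theorem from it. Section IV records two standard facts, Section V proves the contraction, and Section VI concludes.

\emph{Notations:} The local vectors $x^1,\dots,x^n\in\mathbb{R}^p$ form the rows of $\bx\in\mathbb{R}^{n\times p}$, and the vectors $\nabla f_i(x^i)$ form the rows of $\gradf(\bx)$. We write $\one$ for the all-ones vector and $J=\frac1n\one\one^T$ for the averaging projection. The symbol $\|\cdot\|$ is the Euclidean or Frobenius norm, $\|\cdot\|_2$ is the spectral norm, and $\rho(\cdot)$ is the spectral radius. Thus $\|A\bx\|\le\|A\|_2\|\bx\|$ and $\|J\|_2=1$. Inequalities between vectors are entrywise.

\section{The DGM-BB-C Method}
The setting is that of \cite{Gao}. Fix $0<\mu\le L$.

\begin{assumption}[Smoothness]
Every $f_i:\mathbb{R}^p\to\mathbb{R}$ is differentiable, and $\nabla f_i$ is $L$-Lipschitz.
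\end{assumption}
\begin{assumption}[Strong convexity]
Every $f_i$ is $\mu$-strongly convex.
\end{assumption}
\begin{assumption}
The weight matrix $W$ of the network is doubly stochastic, with $\delta=\|W-J\|_2<1$.
\end{assumption}

Let $x^*$ be the minimizer of $f$, and put $\bx^*=\one(x^*)^T$. We quote one textbook inequality \cite[Theorem 2.1.12]{Nesterov}. Under Assumptions 1 and 2, for all $u,u'\in\mathbb{R}^p$, the differences $s=u-u'$ and $z=\nabla f_i(u)-\nabla f_i(u')$ satisfy
\begin{equation}\label{secant}
\|z\|^2+\mu L\|s\|^2\le(L+\mu)\,s^Tz .
\end{equation}

\subsection{The Barzilai-Borwein Step Size}
Agent $i$ starts with a step size $\alpha_0^i>0$. At iteration $k\ge1$ it forms $s=x_k^i-x_{k-1}^i$ and $z=\nabla f_i(x_k^i)-\nabla f_i(x_{k-1}^i)$, and takes
\begin{equation}\label{bb}
\alpha_k^i=\frac{\|s\|^2}{s^Tz}\qquad\text{or}\qquad\alpha_k^i=\frac{s^Tz}{\|z\|^2}.
\end{equation}
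If $s=0$, both quotients are undefined, and we allow any value in $[1/L,1/\mu]$.

\subsection{DGM-BB-C Algorithm}
Let $D_k=\operatorname{diag}(\alpha_k^1,\dots,\alpha_k^n)$, and let $R\ge1$ be the number of consensus rounds. From an arbitrary $\bx_0$ and $\by_0=\gradf(\bx_0)$, the method computes
\begin{align}
\bx_{k+1}&=W^R[\bx_k-D_k\by_k],\label{xup}\\
\by_{k+1}&=W^R[\by_k+\gradf(\bx_{k+1})-\gradf(\bx_k)].\label{yup}
\end{align}

\section{Main Results}
We first locate the step sizes, then state the contraction, and finally compare its factor with the rate of \cite{Gao}. The first lemma is well known.

\begin{lemma}\label{range}
Under Assumptions 1 and 2, $1/L\le\alpha_k^i\le1/\mu$ for all $i$ and all $k\ge1$.
\end{lemma}
\begin{IEEEproof}
Let $s\ne0$. The assumptions give $\mu\|s\|^2\le s^Tz\le L\|s\|^2$. The upper bound and \eqref{secant} give $\|z\|^2\le Ls^Tz$. With the Cauchy-Schwarz inequality in the middle, we get
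$\frac1L\le\frac{s^Tz}{\|z\|^2}\le\frac{\|s\|^2}{s^Tz}\le\frac1\mu$.
\end{IEEEproof}

Write $\overline\alpha_k=\frac1n\sum_i\alpha_k^i$ and $\alpha_{\max}=\sup_{k,i}\alpha_k^i$. The step size hypotheses of \cite{Gao} are
\begin{equation}\label{steps}
\frac1L\le\alpha_{\max}\le\frac1\mu,\qquad
\overline\alpha_k\le\frac2L-\frac{\mu}{L^2}\quad\text{for all }k.
\end{equation}
By Lemma \ref{range}, the first of these restricts only the initial step sizes. We use the constants
\[
q=1-\mu/L,\qquad \sigma=\delta^R,\qquad \tau=L\alpha_{\max}\ge1,
\]
and the two errors
\[
\be_k=\bx_k-\bx^*,\qquad \bd_k=\by_k-J\by_k .
\]
The next lemma contains the whole analysis of the iteration.

\begin{lemma}\label{main}
Let Assumptions 1--3 and \eqref{steps} hold. Suppose that $\beta>0$ and $r\le1$ satisfy
\begin{equation}\label{pair}
q+(2\tau-1)\beta\le r,\qquad \sigma(2+\beta)\le r\beta .
\end{equation}
Then $V_k=\max\{\|\be_k\|,\ \|\bd_k\|/(\beta L)\}$ satisfies $V_{k+1}\le rV_k$ for all $k\ge1$.
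\end{lemma}

The proof is given in Section V. In \cite{Gao} the rate is expressed through the matrix
\[
G^\alpha=\begin{bmatrix}
\sigma+\sigma L\alpha_{\max}&\sigma\alpha_{\max}&\sigma L\sqrt n\,\alpha_{\max}\\
2\sigma L+\sigma L^2\alpha_{\max}&\sigma+\sigma L\alpha_{\max}&\sigma L^2\sqrt n\,\alpha_{\max}\\
L\alpha_{\max}/\sqrt n&\alpha_{\max}/\sqrt n&q
\end{bmatrix}.
\]
To state the hypothesis on $R$, take any $c_1,c_2>0$ and any $c_3>\frac{L(Lc_1+c_2)}{\mu^2\sqrt n}$, and put $C=Lc_1+c_2+L\sqrt n\,c_3$. The requirement is
\begin{equation}\label{rounds}
\delta^R<\Delta:=\min\left\{\frac{\mu c_1}{C+\mu c_1},\ \frac{\mu c_2}{LC+2L\mu c_1+\mu c_2}\right\}.
\end{equation}
In \cite[Lemma 4]{Gao} it is written in the equivalent form that $R$ is at least the smallest integer exceeding $\ln\Delta/\ln\delta$. Part (i) of the following lemma repeats the verification made there, and part (ii) links $G^\alpha$ to Lemma \ref{main}.

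\begin{lemma}\label{compare}
Let \eqref{steps} and \eqref{rounds} hold. Then (i) $\rho(G^\alpha)<1$, and (ii) for every $r>\rho(G^\alpha)$ some $\beta>0$ satisfies \eqref{pair}.
\end{lemma}
\begin{IEEEproof}
(i) Let $c=[c_1,c_2,c_3]^T$. Using $\alpha_{\max}\le1/\mu$, and then \eqref{rounds} and the choice of $c_3$, we have
\[
G^\alpha c\le
\begin{bmatrix}
\sigma(c_1+C/\mu)\\
\sigma(2Lc_1+c_2+LC/\mu)\\
(Lc_1+c_2)/(\mu\sqrt n)+qc_3
\end{bmatrix}<c .
\]
So the nonnegative matrix $G^\alpha$ is a strict contraction in the norm $\max_j|w_j|/c_j$, and $\rho(G^\alpha)<1$.

(ii) The series $v=\sum_{j\ge0}(G^\alpha/r)^jc$ converges because $r>\rho(G^\alpha)$. Its sum is positive and satisfies $G^\alpha v=r(v-c)\le rv$. Put $S=Lv_1+v_2$ and $T=L\sqrt n\,v_3$. Multiply the third row of $G^\alpha v\le rv$ by $L\sqrt n$. Separately, add $L$ times the first row to the second, and drop the nonnegative term $2\sigma(Lv_1+\tau S)$ on the left. The results are
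\[
qT+\tau S\le rT,\qquad \sigma(2\tau T+S)\le rS .
\]
For $\beta=S/(\tau T)$ they read $q+\tau^2\beta\le r$ and $\sigma(2+\beta)\le r\beta$. Since $2\tau-1\le\tau^2$, \eqref{pair} follows.
\end{IEEEproof}

We can now prove the main theorem of \cite{Gao}.

\begin{theorem}\label{thm}
Let Assumptions 1--3, \eqref{steps} and \eqref{rounds} hold. Then $\rho(G^\alpha)<1$, and for every $\xi>0$ there is an $M>0$ such that the iterates of DGM-BB-C satisfy
\[
\|\bx_k-\bx^*\|\le M\,(\rho(G^\alpha)+\xi)^k\qquad\text{for all }k\ge0 .
\]
\end{theorem}
\begin{IEEEproof}
By Lemma \ref{compare}(i), $\rho(G^\alpha)<1$, so $r=\min\{1,\rho(G^\alpha)+\xi\}$ exceeds $\rho(G^\alpha)$. Take $\beta$ from Lemma \ref{compare}(ii). Lemma \ref{main} gives $\|\be_k\|\le V_k\le r^{k-1}V_1$ for $k\ge1$. Hence any $M>\max\{\|\be_0\|,V_1/r\}$ works.
\end{IEEEproof}

The next two remarks are by-products of Lemma \ref{main} and are not needed for the theorem. In both we keep Assumptions 1--3 and \eqref{steps}, and we take $\delta>0$.

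\begin{remark}\label{explicit}
The rate can be given without $G^\alpha$. Let
\[
r_*=\tfrac12\Big(q+\sigma+\sqrt{(q-\sigma)^2+8(2\tau-1)\sigma}\Big)
\]
be the larger root of $(r-q)(r-\sigma)=(4\tau-2)\sigma$. For $r=r_*$ and $\beta=2\sigma/(r_*-\sigma)$, both parts of \eqref{pair} are equalities. So if $r_*\le1$, then $\|\bx_k-\bx^*\|\le r_*^{k-1}V_1$ for $k\ge1$. Conversely, \eqref{pair} says that $r-q\ge(2\tau-1)\beta>0$ and $r-\sigma\ge2\sigma/\beta>0$, and multiplying these shows that $r\ge r_*$. Under \eqref{rounds}, Lemma \ref{compare}(ii) therefore gives $r_*\le\rho(G^\alpha)$, and Theorem \ref{thm} holds with $\xi=0$ as well.
\end{remark}

\begin{remark}
A weaker condition on $R$ suffices for geometric convergence. Let $\kappa=L/\mu$. We have $r_*<1$ exactly when $(1-q)(1-\sigma)>(4\tau-2)\sigma$, that is, when $\sigma\,[(4\tau-2)\kappa+1]<1$. Since $1\le\tau\le\kappa$, this holds whenever
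\[
\delta^R\le\frac1{4\kappa^2}.
\]
To compare with \eqref{rounds}, add the bounds $\Delta<Lc_1/(\kappa C)$ and $\Delta<c_2/(\kappa C)$, and use $C>(1+\kappa^2)(Lc_1+c_2)$. This gives $\Delta<1/(2\kappa^3+2\kappa)\le1/(4\kappa^2)$ for every admissible $c$.
\end{remark}

\section{Auxiliary Relations}
The proof of Lemma \ref{main} uses two standard facts: the tracking variable has the correct average, and a gradient step is a contraction. Put
\[
\bg_k=\gradf(\bx_k)-\gradf(\bx^*),
\]
so that $\|\bg_k\|\le L\|\be_k\|$ by Assumption 1.

\begin{lemma}\label{track}
For all $k\ge0$ we have $\by_k=J\bg_k+\bd_k$.
\end{lemma}
\begin{IEEEproof}
Since $JW=J$, \eqref{yup} shows that $J(\by_k-\gradf(\bx_k))$ does not depend on $k$, and it vanishes at $k=0$. Also $J\gradf(\bx^*)=0$, because $\nabla f(x^*)=0$. Hence $J\by_k=J\bg_k$.
\end{IEEEproof}

\begin{lemma}\label{grad}
If $\frac1L\le\alpha\le\frac2L-\frac\mu{L^2}$, then $\|\be_k-\alpha\bg_k\|\le q\|\be_k\|$.
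\end{lemma}
\begin{IEEEproof}
Let $s=x_k^i-x^*$ and $z=\nabla f_i(x_k^i)-\nabla f_i(x^*)$. Completing the square in \eqref{secant} gives $\|z-\frac{L+\mu}2s\|\le\frac{L-\mu}2\|s\|$. Therefore
\[
\|s-\alpha z\|\le\Big(\big|1-\alpha\tfrac{L+\mu}2\big|+\alpha\tfrac{L-\mu}2\Big)\|s\|
=\max\{1-\alpha\mu,\ \alpha L-1\}\|s\|\le q\|s\| .
\]
Square this and sum over $i$.
\end{IEEEproof}

\section{Convergence Analysis}
It remains to prove Lemma \ref{main}. Let $B=W^R-J$. From $WJ=JW=J=J^2$ we get $BJ=0$ and $B=(W-J)^R$, so $\|B\|_2\le\sigma$.

\begin{IEEEproof}[Proof of Lemma \ref{main}]
Fix $k\ge1$ and write $V=V_k$. By the definition of $V_k$ and Lemma \ref{track},
\[
\|\be_k\|\le V,\qquad\|\bd_k\|\le\beta LV,\qquad\|\by_k\|\le(1+\beta)LV .
\]

\emph{Step 1: Bound $\|\be_{k+1}\|$.}
Since $W\bx^*=\bx^*$, \eqref{xup} reads $\be_{k+1}=(J+B)(\be_k-D_k\by_k)$. Insert Lemma \ref{track} into the term $JD_k\by_k$, and use $JD_kJ=\overline\alpha_kJ$ and $J\bd_k=0$. This gives
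\begin{equation}\label{key}
\be_{k+1}=J(\be_k-\overline\alpha_k\bg_k)-J\big(D_k-\tfrac1LI\big)\bd_k+B(\be_k-D_k\by_k).
\end{equation}
The diagonal entries of $D_k$ lie in $[1/L,\tau/L]$ by Lemma \ref{range}. So the first term has norm at most $qV$, by \eqref{steps} and Lemma \ref{grad}, and the second has norm at most $(\tau-1)\beta V$. By $\tau\ge1$, \eqref{pair} and $r\le1$, the third has norm at most
\[
\sigma\big(1+\tau(1+\beta)\big)V\le\tau\sigma(2+\beta)V\le\tau\beta V .
\]
Adding the three bounds, we obtain $\|\be_{k+1}\|\le\big(q+(2\tau-1)\beta\big)V\le rV$.

\emph{Step 2: Bound $\|\bd_{k+1}\|$.}
Multiply \eqref{yup} by $I-J$. Since $(I-J)W^R=B$ and $B\by_k=B\bd_k$, we get $\bd_{k+1}=B(\bd_k+\bg_{k+1}-\bg_k)$. Step 1 gives $\|\be_{k+1}\|\le V$, and so
\[
\|\bd_{k+1}\|\le\sigma\big(\|\bd_k\|+L\|\be_{k+1}\|+L\|\be_k\|\big)\le\sigma(\beta+2)LV\le r\beta LV .
\]
The two steps together say that $V_{k+1}\le rV_k$.
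\end{IEEEproof}

\section{Conclusion}
Identity \eqref{key} exhibits DGM-BB-C as an average of contracting local gradient steps with two small perturbations. Bounding its three terms and the tracking error yields a scalar contraction, and the theorem of \cite{Gao} follows with its original hypotheses and rate. The BB formulas enter only through Lemma \ref{range}, so the proof covers any step sizes in $[1/L,1/\mu]$ that satisfy \eqref{steps}. As in \cite{Gao}, the upper bound on the mean step size is assumed, and we have not addressed whether it can be removed.

\end{document}
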